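# Degree-Dependent Convergence Rates in Model Order Reduction of Stable Polynomial Systems with Small Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the accuracy attainable by a reduced-order system depends on its polynomial degree. The original systems are single-input single-output polynomial systems of fixed degree and arbitrary dimension, with a dissipative linear part and norm-bounded coefficients. The inputs have a fixed small amplitude $\delta$, and reduced systems must have a Volterra series whose gain bound at that amplitude is at most one. We prove that the optimal worst-case output error of reduced systems of degree $q$ decays algebraically in their order. As $\delta\to0$, the exponent is asymptotic to $(q+1)\log(1/\delta)/\log\log(1/\delta)$, whatever the degree of the original system. For Petrov–Galerkin projections, the factor $q+1$ is replaced by $2$. The main tool is an approximate factorization of long iterated integrals into products of short ones. We also obtain a lower bound for CUR-type hyper-reduction.

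**Key words.** Model order reduction, polynomial dynamical systems, quadratic-bilinear systems, Volterra series, convergence rates.

**AMS subject classifications.** 41A25, 41A46, 93A15, 93B11, 93C10

## 1. Introduction

Spatial discretization of nonlinear partial differential equations produces control systems with very many states. Model order reduction (MOR) replaces them by small systems with nearly the same input-output behavior. In the nonlinear case, one has to choose both the number of reduced states and the type of the reduced nonlinearity.

We consider polynomial systems $\Sigma$ of degree $d$ and order $n$,

$$
\dot x=Ax+\sum_{\xi=2}^dH_\xi x^{\otimes\xi}+u\sum_{\eta=1}^dN_\eta x^{\otimes\eta}+Bu,\qquad x(0)=0,\qquad y=Cx, \tag{1.1}
$$

with $x(t)\in\mathbb R^n$ and scalar $u(t),y(t)$. Degree $1$ means bilinear. A system of degree $2$ with $N_2=0$ is quadratic-bilinear (QB).

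A common snapshot-free approach rewrites (1.1) in QB form and then projects it [2, 9]. Benner and Goyal [3] project (1.1) directly, using interpolation and a Loewner-type compression. In their experiments, cubic reduced systems are up to three orders of magnitude more accurate than QB systems of the same order, which they attribute to preserving the original nonlinearity. This raises a question: *how much accuracy does the degree of a reduced system buy, and is it best to keep the degree of the original?*

The closest results known to us do not answer it. Error bounds for balanced truncation are available for bilinear systems [1, 16] and, recently, for QB systems [17]. They are expressed through the Gramians of the given system and do not provide a rate in the reduced order. Zuyev, Feng, and Benner [20] estimate Kolmogorov widths of bilinear reachable sets, and note that their estimates give no direct decay rate. Boyd and Chua [4] prove that linear systems with polynomial readouts approximate fading-memory operators. Pan, Hutter, and Bölcskei [14] obtain entropy-optimal neural approximations of discrete-time Lipschitz fading-memory systems. Padhi and Gugercin [13] use quadratic reduced systems to match moments of a linear system with fewer states, for inputs from a prescribed generator.

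In this paper, we answer the question in the worst case over a normalized class of stable systems of arbitrary order, for inputs with $|u|\le\delta$ and $\delta$ small. Among reduced systems with Volterra gain bound at most one, the best error for degree $q$ and large order $r$ lies between

$$
r^{-(q+1)\alpha_+}\quad\text{and}\quad r^{-(q+1)\alpha_-},\qquad\text{where}\quad \alpha_\pm\sim\frac{\log(1/\delta)}{\log\log(1/\delta)}\quad(\delta\to0).
$$

The numbers $\alpha_\pm$ depend on neither $d$ nor $q$. Hence the exponents of bilinear, QB, and cubic reduced systems are asymptotically in the ratio $2:3:4$, even if the original system is bilinear. For Petrov–Galerkin projection, the factor is $2$ for every $d$.

Section 2 recalls Volterra kernels and states the result precisely. Section 3 constructs the reduced systems. Section 4 proves the lower bound and applies it to the CUR approximation of [3]. Section 5 treats projections, and Section 6 concludes.

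We use the following notation:

- $\otimes$, $\circ$, and $*$ denote the Kronecker product, the Hadamard product, and convolution on $[0,\infty)$.
- $\|\cdot\|$ is the Euclidean or spectral norm.
- $M^{[j]}=\sum_{i=1}^jI^{\otimes(i-1)}\otimes M\otimes I^{\otimes(j-i)}$, so that $\|M^{[j]}\|\le j\|M\|$.
- $L=\log(1/\delta)$ and $\Lambda=\log L-\log\log L$.

## 2. Volterra Kernels and Worst-Case Errors

### 2.1. Kernels and chains

Put $N_0=B$. For $j\ge1$,

$$
\frac{d}{dt}x^{\otimes j}=A^{[j]}x^{\otimes j}+\sum_{\xi=2}^dH_\xi^{[j]}x^{\otimes(j+\xi-1)}+u\sum_{\eta=0}^dN_\eta^{[j]}x^{\otimes(j+\eta-1)}. \tag{2.1}
$$

Thus $X=(1,x,x^{\otimes2},\dots)$ satisfies the Carleman system $\dot X=(\mathcal A+u\mathcal N)X$, $y=\mathcal CX$. We call the block $x^{\otimes j}$ *level* $j$. For the input $zu$, the Taylor coefficient of $z^k$ in the output is [18]

$$
y_k(t)=\int_{0<t_1<\dots<t_k<t}h_k(\tau_1,\dots,\tau_k)\,u(t_1)\cdots u(t_k)\,dt_1\cdots dt_k,
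$$

where $\tau_i=t_{i+1}-t_i$ is the $i$th *gap*, $t_{k+1}=t$, and

$$
h_k(\tau)=\mathcal Ce^{\tau_k\mathcal A}\mathcal N\cdots e^{\tau_1\mathcal A}\mathcal NX(0). \tag{2.2}
$$

Only levels up to $k$ enter (2.2). The *gain bound* [5] of a Volterra series is

$$
\|\Sigma\|_\delta=\sum_{k\ge1}\delta^k\|h_k\|_{L^1}.
$$

The *chain* $S(f_1,\dots,f_k)$ maps $u$ to $z_k$, where $z_0=1$ and $z_i=f_i*(uz_{i-1})$. Its only kernel is $\prod_if_i(\tau_i)$. If the $f_i$ are impulse responses of linear systems, the chain is a bilinear system whose order is the sum of their orders.

**An illustrative example.** Let $0<\sigma<1$. The chain $S(e^{-\sigma\tau},e^{-\tau})$ has the integrand

$$
e^{-\sigma(t-t_1)}u(t_1)\cdot e^{-(1-\sigma)(t-t_2)}u(t_2).
$$

Without the constraint $t_1<t_2$, its output would be a product of two linear states. The jump at $t_1=t_2$ is thus the obstacle to factoring a chain. We will remove it by cutting long chains only at gaps that are not too short.

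### 2.2. Worst-case errors

Fix $\kappa\ge2$. Let $\mathcal P_d$ be the class of all systems (1.1), of any order, with

$$
A+A^T\preceq-2I,\qquad\|A\|\le\kappa,\qquad\|H_\xi\|,\|N_\eta\|,\|B\|,\|C\|\le1.
$$

Every system with a Hurwitz matrix $A$ belongs to such a class after a change of coordinates and a scaling of $t,u,y$.

**Definition 2.1.** A polynomial system $\hat\Sigma$ is *admissible* if $\|\hat\Sigma\|_\delta\le1$ and its solution exists for all $t\ge0$ whenever $|u|\le\delta$. We set

$$
\operatorname{dist}(\Sigma,\hat\Sigma)=\sup_{|u|\le\delta}\ \sup_{t\ge0}|y(t)-\hat y(t)|.
$$

No bound is imposed on the coefficients of an admissible system. Its output for the input $zu$ is real analytic in $z\in[-1,1]$, and hence equals the sum of its Volterra series. For admissible systems, therefore, $\operatorname{dist}(\Sigma,\hat\Sigma)\le\|\Sigma-\hat\Sigma\|_\delta$.

Define

$$
E_q(r)=\sup_{\Sigma\in\mathcal P_d}\ \inf_{\hat\Sigma}\ \operatorname{dist}(\Sigma,\hat\Sigma),
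$$

where $\hat\Sigma$ runs over admissible systems of degree at most $q$ and order at most $r$. Define $E_{\rm proj}(r)$ likewise, with $\hat\Sigma$ running over admissible Petrov–Galerkin projections of $\Sigma$ of order at most $r$. These have the matrices $W^TAV$, $W^TH_\xi V^{\otimes\xi}$, $W^TN_\eta V^{\otimes\eta}$, $W^TB$, $CV$, with $W^TV=I$.

**Theorem 2.2.** *Let $d\ge1$, $\kappa\ge2$, and*

$$
\alpha_\pm=\frac{L}{\Lambda\mp c_\kappa},\qquad c_\kappa=8+2\log\kappa.
$$

*There is $\delta_0(d,\kappa)>0$ such that, for $0<\delta\le\delta_0$, $q\ge1$, and $r\ge r_0(d,\kappa,\delta,q)$,*

$$
r^{-(q+1)\alpha_+}\le E_q(r)\le r^{-(q+1)\alpha_-}, \tag{2.3}
$$

$$
r^{-2\alpha_+}\le E_{\rm proj}(r)\le r^{-2\alpha_-}. \tag{2.4}
$$

*The upper bound in (2.3) is achieved with $\hat N_\eta=0$ for $\eta\ge2$, and hence by QB systems if $q=2$. The upper bound in (2.4) is achieved with $W=V$.*

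The proof occupies Sections 3–5. Throughout, $\delta$ is sufficiently small in terms of $d$ and $\kappa$.

## 3. Construction of Reduced-Order Systems of Prescribed Degree

We first expand all systems of $\mathcal P_d$ in one dictionary of chains. We then realize the leading $R^{q+1}$ terms, up to a very small error, with $R^{1+o(1)}$ states.

### 3.1. Expansion in a fixed dictionary

We combine uniformization [11] with the usual summability argument for best $N$-term approximation [6]. Let

$$
g_{\mu,m}(\tau)=\frac{\mu^m\tau^{m-1}e^{-\mu\tau}}{(m-1)!}.
$$

This function has integral $1$, is bounded by $\mu$, and satisfies $g_{\mu,m}*g_{\mu,m'}=g_{\mu,m+m'}$.

A *letter* is a triple $(b,\ell,m)$ of positive integers with $\ell\le b$. For a word $w=((b_i,\ell_i,m_i))_{i=1}^k$, set

$$
\mu_i=\kappa^2b_i,\qquad g_i=g_{\mu_i,m_i},\qquad S_w=S(g_1,\dots,g_k).
$$

Put $\alpha=\alpha_-+1$, $\gamma=1/(4\kappa^2)$, $\vartheta=\gamma/(\alpha+1)$, and $b_0=0$. The *weight* of $w$ is

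$$
\rho(w)=\prod_{i=1}^k\rho_i,\qquad\rho_i=\frac16\,2^{-|b_i-b_{i-1}|-\ell_i}\,\frac{\vartheta}{\ell_i}\,e^{-\vartheta m_i/\ell_i}.
$$

For fixed $b_{i-1}$, the sum of $\rho_i$ over all letters is at most $1/2$. Consequently,

$$
\sum_{|w|=k}\rho(w)\le2^{-k}. \tag{3.1}
$$

**Lemma 3.1.** *Every $\Sigma\in\mathcal P_d$ has an expansion $\Sigma=\sum_wc_wS_w$ with*

$$
\delta^{|w|}|c_w|\le\rho(w)^{\alpha+1}. \tag{3.2}
$$

*Moreover, $\|\Sigma\|_\delta\le1/2$, and $\|x(t)\|\le2\delta$ for $|u|\le\delta$. In particular, $\Sigma$ is admissible.*

*Proof.* Expanding (2.2) by Duhamel's formula gives a sum over paths from level $0$ to level $1$. A path has $k$ steps of type $N_\eta$, each of which opens a gap, and some steps of type $H_\xi$ within the gaps. An $N$-step raises the level by at most one, and an $H$-step lowers it. The total ascent is thus at most $k$, and the total descent at most $k-1$. Hence a path has fewer than $2k$ steps, and there are at most $(2d)^{2k}$ paths.

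Suppose that gap $i$ begins at level $b_i$ and ends at level $a_i\ge1$. Put $\ell_i=b_i-a_i+1$. Then

$$
b_i/a_i\le\ell_i\le b_i\le k,\qquad\sum_i\ell_i\le2k,\qquad\sum_i|b_i-b_{i-1}|\le2k. \tag{3.3}
$$

The factor belonging to this gap is a convolution of functions $e^{\tau A^{[j]}}M^{[j]}$, one for each step. Here $j\in[a_i,b_i]$ is the level reached by the step, and $\|M\|\le1$. With $\mu=\mu_i$,

$$
e^{\tau A^{[j]}}M^{[j]}=\sum_{m\ge1}g_{\mu,m}(\tau)\,U_m,\qquad U_m=\mu^{-1}\big(I+A^{[j]}/\mu\big)^{m-1}M^{[j]}.
$$

Since $\|\kappa^2I+A\|^2\le\kappa^4-\kappa^2$, we have $\|\kappa^2I+A\|\le\kappa^2-\frac12$. Writing $\mu I+A^{[j]}=(\mu-j\kappa^2)I+(\kappa^2I+A)^{[j]}$ gives

$$
\|I+A^{[j]}/\mu\|\le1-2s,\qquad s=\frac{j}{4\mu}\in\Big[\frac{\gamma}{\ell_i},\frac1{16}\Big].
$$

It follows that

$$
\sum_m\|U_m\|e^{\gamma m/\ell_i}\le\sum_m4s(1-2s)^{m-1}e^{sm}\le\frac{4se^s}{1-e^{-s}}\le4e^{2s}\le5.
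$$

Convolving these expansions and summing over paths yields

$$
|c_w|\le(10d)^{2k}\exp\Big(-\gamma\sum_im_i/\ell_i\Big),
$$

with $c_w=0$ unless the bounds on $b_i,\ell_i$ in (3.3) hold. In that case $\prod_i\ell_i\le2^k$, and so

$$
\rho(w)\ge(\vartheta/192)^k\exp\Big(-\vartheta\sum_im_i/\ell_i\Big).
$$

Thus (3.2) follows from

$$
(\alpha+1)\log\big(768\kappa^2(\alpha+1)\big)\le L-\log(100d^2).
$$

This inequality holds for large $L$. Indeed, $\log(\alpha+1)=\Lambda+o(1)$ and $\log768<7$, so the left side is at most $(\alpha_-+2)(\Lambda+c_\kappa-1)=L-\alpha_-+O(\Lambda)$.

By (3.1) and (3.2), $\|\Sigma\|_\delta\le2^{-\alpha}\le1/2$. Finally, on the sphere $\|x\|=2\delta$ we have $\frac d{dt}\|x\|\le-\delta+O_d(\delta^2)<0$. ∎

### 3.2. Separation of variables across a gap

Let $R$ be large, $K=\log R$, and

$$
\mathcal W=\{w:\rho(w)\ge R^{-(q+1)}\}.
$$

By (3.1) and (3.2),

$$
|\mathcal W|\le R^{q+1},\qquad\Big\|\Sigma-\sum_{w\in\mathcal W}c_wS_w\Big\|_\delta\le R^{-(q+1)\alpha}. \tag{3.4}
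$$

In the rest of this section, constants may depend on $d,\kappa,\delta,q$. A quantity is *moderate* if it is at most $e^{O(K\log K)}$, and *negligible* if it is at most $e^{-K^{7/6}+O(K\log K)}$. A moderate multiple of a negligible quantity is negligible, and is eventually smaller than any fixed power of $1/R$.

For $w\in\mathcal W$, the definition of $\rho$ gives

$$
k=O(K),\qquad b_i=O(K),\qquad\sum_im_i/\ell_i=O(K),\qquad m_i=O(K^2).
$$

Hence only $K^{O(1)}$ letters occur. From $e^\tau g_{\mu,m}=(1-1/\mu)^{-m}g_{\mu-1,m}$ and $\mu_i\ge\ell_i$, we obtain

$$
g_i(\tau)\le\Gamma_ie^{-\tau},\qquad\Gamma_i=\mu_ie^{2m_i/\mu_i},\qquad\Gamma=\prod_i\Gamma_i\ \text{ is moderate}. \tag{3.5}
$$

Set

$$
J=\lceil K^{1/2}\rceil,\qquad M=e^{K^{2/3}},\qquad T=K^2,\qquad\theta=\frac1{4q^2},\qquad\chi(\tau)=(1-e^{-M\tau})^J.
$$

The factor $\chi$ suppresses very short gaps. What remains has a short separated expansion, as does the far field in fast summation methods [8].

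**Lemma 3.2.** *Let $g_i$ belong to a word of $\mathcal W$, and extend $G=\chi g_i$ by zero to $\tau<0$. For $0<\beta\le1/2$, put*

$$
\Omega_\beta=\{\beta+2\pi\mathrm il/T:\ l\in\mathbb Z,\ |l|\le TM^2\}.
$$

*There is a linear combination $\tilde G$ of the functions $e^{-\sigma\tau}$, $\sigma\in\Omega_\beta$, such that*

$$
|G(\tau)-\tilde G(\tau)|\le\varepsilon\,\Gamma_i\,e^{-\beta\tau+\theta|\tau|}\qquad\text{for all }\tau\in\mathbb R,
$$

*where $\varepsilon$ is negligible, uniformly in $g_i$ and $\beta$.*

*Proof.* The continuous function $\phi(\tau)=e^{\beta\tau}G(\tau)$ satisfies $|\phi(\tau)|\le\Gamma_ie^{-\theta|\tau|}$. It therefore differs from its $T$-periodization by $\Gamma_ie^{\theta|\tau|}O(e^{-\theta T})$. The periodization has the Fourier series

$$
\frac1T\sum_{l\in\mathbb Z}\hat G(-\beta-\mathrm i\omega_l)\,e^{-\mathrm i\omega_l\tau},\qquad\omega_l=2\pi l/T,
$$

where the hat denotes the Laplace transform.

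Up to sign, $\hat G$ is the $J$th difference, with step $M$, of $\hat g_i(s)=(\mu_i/(s+\mu_i))^{m_i}$. Hence

$$
|\hat G(-\beta-\mathrm i\omega)|\le M^J\sup_{s\ge0}\big|\hat g_i^{(J)}(s-\beta-\mathrm i\omega)\big|\le\Gamma_i\Big(\frac{M(m_i+J)}{|\omega|}\Big)^J.
$$

For $|l|>TM^2$, we use $|\omega_l|^{-J}\le M^{-2(J-2)}\omega_l^{-2}$. These terms of the series then sum to at most $\Gamma_iTM^4((m_i+J)/M)^J$. This is $\Gamma_i$ times a negligible quantity, because $M^J\ge e^{K^{7/6}}$. We discard them and multiply by $e^{-\beta\tau}$. ∎

### 3.3. Assembly of the reduced-order system

Bilinear realization theory splits a word into a prefix and a suffix [7, 10], so that $R$ states carry about $R^2$ coefficients. Lemma 3.2 allows us to split it into $q+1$ parts.

**Theorem 3.3.** *For large $R$ and every $\Sigma\in\mathcal P_d$, there is an admissible system $\hat\Sigma$ of order at most $R^{1+o(1)}$ and of the form*

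$$
\begin{aligned}
\dot{\hat x}_1&=(A_1+uP_1)\hat x_1+B_1u,\\
\dot{\hat x}_2&=(A_2+uP_2)\hat x_2+Q(\hat x_1),\qquad\hat y=C_1\hat x_1+C_2\hat x_2,
\end{aligned} \tag{3.6}
$$

*such that $\|\Sigma-\hat\Sigma\|_\delta\le2R^{-(q+1)\alpha}$. Here $Q$ is a polynomial map of degree at most $q$ with $Q(0)=0$. Only $Q$ and $C_1$ depend on $\Sigma$, and every bounded input produces bounded states.*

*Proof.* In Steps 1–4, we fix $w\in\mathcal W$.

*Step 1: windows.* Call a string of consecutive letters *short* if the product of its factors $\rho_i$ is at least $1/R$. The empty string is short. As in (3.1), there are at most $R+1$ short strings for each value of the preceding $b$.

Remove the longest short prefix of $w$. If at least $J$ letters remain, remove the next $J$ letters, call them a *window*, and repeat. Otherwise stop. A maximal short string and the window following it together have weight below $1/R$. Since $\rho(w)\ge R^{-(q+1)}$, the number $v$ of windows is at most $q$. If $v=0$, we keep $S_w$ unchanged. Assume now that $v\ge1$.

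*Step 2: one cut in each window.* For each window, with index set $\mathcal I$, multiply the kernel of $S_w$ by

$$
1=\sum_{i\in\mathcal I}\chi(\tau_i)\prod_{j\in\mathcal I,\ j<i}(1-\chi(\tau_j))+\prod_{j\in\mathcal I}(1-\chi(\tau_j)). \tag{3.7}
$$

The last product corresponds to all $J$ gaps being very short. Since $0\le1-\chi(\tau)\le Je^{-M\tau}$, omitting it in every window changes the kernel by at most $q\Gamma(J/M)^J$ in $L^1$. This is negligible.

What remains is a sum of at most $J^q$ chains $S(f_1,\dots,f_k)$. Each has *cuts* $i_1<\dots<i_v$, one in each window, with $f_{i_\nu}=\chi g_{i_\nu}$. Every other $f_i$ equals $g_i$ or $(1-\chi)g_i$. We fix one such chain.

*Step 3: the last cut.* Since $f_{i_v}(0)=0$, we have $f_{i_v}=e^{-\tau}*F$ with $F=f_{i_v}'+f_{i_v}$. We use $|\chi'|\le JM$ and $g_{\mu,m}'=\mu(g_{\mu,m-1}-g_{\mu,m})$, where $g_{\mu,0}=0$. Together with (3.5), these give

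$$
|F(\tau)|\le(1+\mu_{i_v}+JM)\,\Gamma_{i_v}e^{-\tau}.
$$

The chain therefore consists of the *head* $Z=S(f_1,\dots,f_{i_v-1},F)$ followed by the *tail*

$$
z_{i_v}=e^{-\tau}*Z,\qquad z_i=f_i*(uz_{i-1})\quad(i_v<i\le k).
$$

The tail is linear in $Z$ and does not increase $\|\cdot\|_\delta$.

*Step 4: factorization of the head.* Put $i_0=0$. For $1\le\nu\le v$, let block $\nu$ consist of the indices $i_{\nu-1}<i\le i_\nu$. Extend the functions $f_{i_\nu}$, $\nu<v$, by zero to negative arguments. In the integral defining $Z(t)$, we then need to impose the ordering of the times only within each block.

For $\nu<v$, replace $f_{i_\nu}$ by its approximation from Lemma 3.2 with $\beta_\nu=\nu/(2q)$. Introduce the age and the duration of each block,

$$
a_\nu=t-t_{i_\nu},\qquad D_\nu=\sum_{i_{\nu-1}<i<i_\nu}\tau_i.
$$

For $\nu<v$ we have $\tau_{i_\nu}=a_\nu-a_{\nu+1}-D_{\nu+1}$. For exponents $\sigma_\nu\in\Omega_{\beta_\nu}$ and $\sigma_0=0$, it follows that

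$$
-\sum_{\nu<v}\sigma_\nu\tau_{i_\nu}=-\sum_{\nu<v}(\sigma_\nu-\sigma_{\nu-1})a_\nu+\sigma_{v-1}a_v+\sum_{\nu\le v}\sigma_{\nu-1}D_\nu. \tag{3.8}
$$

Thus the modified head is a linear combination of products of $v$ chains. The $\nu$th factor has the filters $e^{\sigma_{\nu-1}\tau}f_i(\tau)$, $i_{\nu-1}<i<i_\nu$, followed by

$$
e^{-(\sigma_\nu-\sigma_{\nu-1})\tau}\quad\text{if }\nu<v,\qquad e^{\sigma_{v-1}\tau}F(\tau)\quad\text{if }\nu=v.
$$

All poles of these filters have real part at most $-1/(2q)$.

To bound the error, take the ages and the gaps inside the blocks as variables of integration. These are $i_v$ nonnegative variables, and the Jacobian has modulus one. Let $\Theta=\sum_\nu(a_\nu+D_\nu)$ be their sum, so that $|\tau_{i_\nu}|\le\Theta$. For $\nu<v$, we have $|f_{i_\nu}(\tau)|\le\Gamma_{i_\nu}e^{-\beta_\nu\tau}$ on $\mathbb R$. The product of the remaining filters is at most a moderate multiple of $\exp(-a_v-\sum_\nu D_\nu)$.

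By Lemma 3.2 and the real part of (3.8), the integrand therefore changes by at most a negligible multiple of

$$
\exp\Big(-\frac{\Theta}{2q}+q\theta\Theta\Big)=e^{-\Theta/(4q)}.
$$

The integral of this function is $(4q)^{i_v}$, which is moderate. Sorting the times to obtain the Volterra kernel does not increase the $L^1$ norm. Hence the error in the head is negligible. The same is true after taking real parts, since $Z$ is real.

*Step 5: counting the states.* Consider all factors, tails, and uncut chains that arise from words of $\mathcal W$. The letters of each consist of at most $J$ letters, a short string, and at most $J$ further letters. The object is determined by these three strings, by its role (uncut chain, tail, or factor $\nu$ of $v$), and by at most two exponents. The number of distinct objects is therefore at most

$$
R\,K^{O(J)}\,(2TM^2+1)^2=R^{1+o(1)}.
$$

Each has $O(K)$ filters of order at most $(J+1)\max_im_i$. After separating real and imaginary parts, it has a real realization of order $K^{O(1)}$.

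Let $\hat x_1$ contain one copy of every factor and every uncut chain. Let $\hat x_2$ contain one copy of every tail. By linearity, each tail can be driven by the sum of all modified heads that precede it, multiplied by their coefficients $c_w$. The real part of this sum is a polynomial of degree at most $q$ in $\hat x_1$, without constant term. The output is the sum of the tail outputs and of the terms $c_wS_w$ for uncut words. This is a system of the form (3.6).

The system is a feedforward network of stable filters and multiplications, so bounded inputs give bounded states. Both $|\mathcal W|$ and $|c_w|\le\delta^{-|w|}$ are moderate. The total error from Steps 2 and 4 is therefore negligible, and (3.4) gives the stated bound. Admissibility follows from $\|\Sigma\|_\delta\le1/2$. ∎

Choosing $R=r^{(\alpha_-+1/2)/\alpha}$ proves the upper bound in (2.3).

## 4. Lower Bounds and Application to CUR

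We now show that the number of parameters limits the rate. We use sign counting, a standard method in nonlinear approximation [12], in the following form.

**Warren's theorem** [19]. *Any $P$ real polynomials of degree at most $D$ in $s\le P$ variables take at most $(4eDP/s)^s$ sign vectors in $\{\pm1\}^P$.*

### 4.1. A family of test systems

Let $m=\lceil L/\log L\rceil$ and $k\ge1$. For $\mathbf j\in\{0,\dots,m-1\}^k$, place unit intervals $I_1=[0,1],I_2,\dots,I_k$ so that $I_i$ is followed by a pause of length $j_i$. Let $t$ be the end of the last pause, and define

$$
\mathcal L_{\mathbf j}(\Sigma)=\int_{I_1\times\dots\times I_k}h_k(t_2-t_1,\dots,t-t_k)\,dt_1\cdots dt_k.
$$

If $s_i\in[0,1]$ is the position of $t_i$ in $I_i$ and $s_{k+1}=0$, then

$$
\tau_i=j_i+1+s_{i+1}-s_i. \tag{4.1}
$$

**Lemma 4.1.** *For every choice of $m^k$ signs, there is $\Sigma\in\mathcal P_1$ such that $\mathcal L_{\mathbf j}(\Sigma)=\pm e^{-5mk}$ with these signs.*

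*Proof.* Let $\zeta_a=(1+a/m)/6$ for $1\le a\le m$, so that $\log\zeta_a\in[-2,-1]$. Index the states by the nonempty strings of length at most $k$ over $\{1,\dots,m\}$, and set

$$
\dot x_{\mathbf aa}=(\log\zeta_a)\,x_{\mathbf aa}+m^{-1/2}u\,x_{\mathbf a},\qquad x_\emptyset=1,\qquad y=\sum_{|\mathbf a|=k}C_{\mathbf a}x_{\mathbf a}.
$$

This system belongs to $\mathcal P_1$ if $\|C\|\le1$. By (4.1),

$$
\mathcal L_{\mathbf j}(\Sigma)=m^{-k/2}\sum_{\mathbf a}C_{\mathbf a}\,\omega_{\mathbf a}\prod_i\zeta_{a_i}^{j_i},\qquad\omega_{\mathbf a}=\int_{[0,1]^k}\prod_i\zeta_{a_i}^{1+s_{i+1}-s_i}\,ds\ge e^{-2k}.
$$

The rows of the inverse of the Vandermonde matrix $(\zeta_a^j)_{j,a}$ contain the coefficients of the Lagrange polynomials. Their $\ell^1$ norms are at most

$$
\prod_{b\ne a}\frac{1+\zeta_b}{|\zeta_a-\zeta_b|}\le\frac{(8m)^{m-1}}{(a-1)!\,(m-a)!}\le16^{m-1}e^m\le e^{4m-2}.
$$

Applying the $k$th Kronecker power of this inverse, we attain the prescribed values with $|C_{\mathbf a}|\le m^{k/2}e^{-mk}$. Hence $\|C\|\le(me^{-m})^k\le1$. ∎

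**Lemma 4.2.** *If $\Sigma,\hat\Sigma$ are admissible and $\operatorname{dist}(\Sigma,\hat\Sigma)\le\varepsilon_k:=e^{-(L+6m)k}$, then $|\mathcal L_{\mathbf j}(\Sigma)-\mathcal L_{\mathbf j}(\hat\Sigma)|<e^{-5mk}$ for all $\mathbf j$.*

*Proof.* Fix $|u|\le\delta$, and let $\psi(z)=\sum_i\psi_iz^i$ be the output difference at time $t$ for the input $zu$. Then $\sum_i|\psi_i|\le2$ and $|\psi|\le\varepsilon_k$ on $[-1,1]$. Put $D=k\lceil2(L+6m)\rceil$. On $[-\frac12,\frac12]$, the Taylor polynomial of degree $D$ is bounded by $\varepsilon_k+2^{-D}\le2\varepsilon_k$.

By Bernstein's inequality, a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ is bounded by $(s+\sqrt{1+s^2})^D\le e^{Ds}$ on the disc $|z|\le s$. After rescaling the interval, Cauchy's estimate with $s=k/D$ gives

$$
|y_k(t)-\hat y_k(t)|=|\psi_k|\le2\varepsilon_k(2eD/k)^k.
$$

Now take $u=\delta\sum_i\epsilon_i\mathbf 1_{I_i}$ with $\epsilon_i=\pm1$. The average of $\epsilon_1\cdots\epsilon_k\,y_k(t)$ over all signs is $\delta^k\mathcal L_{\mathbf j}(\Sigma)$, and likewise for $\hat\Sigma$. Therefore

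$$
|\mathcal L_{\mathbf j}(\Sigma)-\mathcal L_{\mathbf j}(\hat\Sigma)|\le2(2eD/k)^ke^{-6mk}.
$$

Since $D/k=O(L)$ and $e^m/L\to\infty$, this is less than $e^{-5mk}$ for large $L$. ∎

### 4.2. Counting sign patterns

A *$p$-parameter family* is a set of polynomial systems of fixed degree and fixed order $r$ with the following description. The matrix $\hat A$ is arbitrary. The entries of all other matrices are given polynomials, of degree at most $p$, in $p-r^2$ further real parameters.

**Theorem 4.3.** *Let $\delta$ be sufficiently small and $p\ge p_0(\delta)$. For every $p$-parameter family, there is $\Sigma\in\mathcal P_1$ whose distance from every admissible member is at least $p^{-L/(\Lambda-7)}$.*

*Proof.* Let $k$ be minimal with $P:=m^k\ge p\log^3p$. Suppose that each system of Lemma 4.1 is within $\varepsilon_k$ of an admissible member. By Lemma 4.2, the vectors $(\mathcal L_{\mathbf j}(\hat\Sigma))_{\mathbf j}$ then take all $2^P$ strict sign patterns.

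Let $\lambda\in\mathbb C^r$ list the eigenvalues of $\hat A$. For multi-indices $\nu,\nu'\in\mathbb N_0^r$ of size at most $k$, form

$$
\Delta=\prod_{\nu\ne\nu'}(\nu\cdot\lambda-\nu'\cdot\lambda).
$$

This is symmetric in $\lambda$, so it is a nonzero polynomial in the entries of $\hat A$. The $\mathcal L_{\mathbf j}$ are continuous in the parameters. Hence all sign patterns also occur among members, admissible or not, with $\Delta\ne0$.

Write the Carleman system in the monomials $\hat x^\nu$, $|\nu|\le k$. Their number $N$ is at most $(p+1)^k$. By (2.2), (4.1), and $\mathcal AX(0)=0$,

$$
\mathcal L_{\mathbf j}(\hat\Sigma)=\mathcal Ce^{j_k\mathcal A}\mathcal M\cdots e^{j_1\mathcal A}\mathcal MX(0),\qquad\mathcal M=\int_0^1e^{(1-s)\mathcal A}\mathcal Ne^{s\mathcal A}\,ds.
$$

The block triangular matrix $\mathcal A$ has the simple eigenvalues $\nu\cdot\lambda$, with spectral projectors

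$$
\Pi_\nu=\prod_{\nu'\ne\nu}\frac{\mathcal A-(\nu'\cdot\lambda)I}{\nu\cdot\lambda-\nu'\cdot\lambda}.
$$

With $\exp[\cdot,\cdot]$ denoting the divided difference of the exponential,

$$
e^{j\mathcal A}=\sum_\nu e^{j\nu\cdot\lambda}\,\Pi_\nu,\qquad\mathcal M=\sum_{\nu,\nu'}\exp[\nu\cdot\lambda,\nu'\cdot\lambda]\;\Pi_\nu\mathcal N\Pi_{\nu'}.
$$

Thus $\Delta e^{j\mathcal A}$ and $\Delta^3\mathcal M$ are polynomials in the parameters, the $\lambda_i$, and the $e^{\lambda_i}$. It follows that $U_{\mathbf j}=\Delta^{4k}\mathcal L_{\mathbf j}$ is such a polynomial, of degree $O(k(pN^2+mk))$.

The sign of $\mathcal L_{\mathbf j}$ is that of $\operatorname{Re}(U_{\mathbf j}\bar\Delta^{4k})$. We treat the real and imaginary parts of $\lambda_i$ and $e^{\lambda_i}$ as independent variables, which can only add sign patterns. This gives $P$ real polynomials in $p+4r\le5p$ variables. Since $k=O(\log p)$, Warren's theorem yields $P=O(p\log^2p)$, a contradiction for large $p$.

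Some test system therefore has distance greater than $\varepsilon_k=P^{-(L+6m)/\log m}$ from every admissible member. The claim follows from $P\le mp\log^3p$ and, for large $L$,

$$
\frac{L+6m}{\log m}\le\frac{L+6L/\log L+6}{\Lambda}<\frac{L}{\Lambda-7}.\qquad∎
$$

All systems of degree $q$ and order $r$ form a family with $p=O(r^{q+1})$. Smaller orders are included by adding decoupled stable states. Since $\mathcal P_1\subset\mathcal P_d$ and $c_\kappa>7$, the lower bound in (2.3) follows.

**Remark 4.4.** Admissibility can be replaced by finite precision. By Lemma 4.2, test systems with different signs are more than $\varepsilon_k$ apart. No collection of fewer than $2^P$ models, of any kind, approximates all of them within $\varepsilon_k/2$. Hence the lower bound in (2.3) also holds for arbitrary systems of degree $q$ whose coefficients are stored in a fixed format with $r^{o(1)}$ bits each.

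### 4.3. CUR approximation of the nonlinear terms

In [3, Section 4], a CUR approximation with $n_r$ rows replaces a reduced term of degree $\xi\ge2$ by

$$
\Psi\,(R_1\hat x\circ\dots\circ R_\xi\hat x),\qquad\Psi\in\mathbb R^{r\times n_r},\quad R_i\in\mathbb R^{n_r\times r}. \tag{4.2}
$$

**Corollary 4.5.** *Fix $q$ and a sufficiently small $\delta$. Consider admissible systems of degree $q$ and order $r$ in which all terms $\hat H_\xi\hat x^{\otimes\xi}$ and $\hat N_\xi\hat x^{\otimes\xi}$, $\xi\ge2$, have the form (4.2). For large $r$, their optimal worst-case error over $\mathcal P_d$ is at least $(r(r+n_r))^{-\alpha_+}$.*

*Proof.* Apply Theorem 4.3 with $p=O(r(r+n_r))$. ∎

With $n_r=O(r)$, the exponent is thus at most $2\alpha_+$. Retaining the upper bound in (2.3) requires $r+n_r\ge r^{(q+1)\alpha_-/\alpha_+-1}$, and this exponent tends to $q$ as $\delta\to0$.

## 5. Projection-Based Reduced-Order Systems

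Every projection of a bilinear system is bilinear. The lower bound in (2.4) therefore follows from Theorem 4.3 with $p=O(r^2)$. For the upper bound, we use the familiar doubling of accuracy obtained by including adjoint information [15].

**Theorem 5.1.** *For every $\Sigma\in\mathcal P_d$ and $R\ge2$, there is a Galerkin projection $\hat\Sigma\in\mathcal P_d$ of order $O(R\log R)$ with $\operatorname{dist}(\Sigma,\hat\Sigma)=O(R^{-2\alpha})$. The constants depend only on $d,\kappa,\delta$.*

*Proof.* Write (1.1) as $\dot x=f(x,u)$. The proof of Lemma 3.1 uses only norm bounds, and we apply it twice more.

First, omitting $C$ gives $x=\sum_w\mathbf v_wS_w[u]$ with vectors $\mathbf v_w\in\mathbb R^n$.

Second, let $y'[\varphi]=Cz$ be the linearized response to an additive forcing $\varphi$, where

$$
\dot z=D_xf(x,u)z+\varphi,\qquad z(0)=0.
$$

In (2.1), this forcing enters exactly as $Bu$ does. Hence $y'[\varphi]$ is a sum over paths with one marked $N_0$-step, in which $Bu$ is replaced by $\varphi$. The estimates of Lemma 3.1 hold with any unit vector in place of $B$ at that step. Thus $y'[\varphi]$ is the sum, over $w$ and $1\le i\le|w|$, of the chains $S_w$ with their $i$th factor $u$ replaced by $\mathbf p_{w,i}^T\varphi$. The vectors in the two expansions satisfy

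$$
\delta^{|w|}\|\mathbf v_w\|\le\rho(w)^{\alpha+1},\qquad\delta^{|w|}\|\mathbf p_{w,i}\|\le\rho(w)^{\alpha+1}.
$$

Both expansions hold for all $|u|\le\delta$, by analyticity in the amplitude.

Let $V$ be an orthonormal basis of the span of all $\mathbf v_w$ and $\mathbf p_{w,i}$ with $\rho(w)\ge1/R$. By (3.1), it has $O(R\log R)$ columns. Put $\Pi=VV^T$ and $\epsilon=R^{-\alpha}$. Again by (3.1),

$$
\sum_{\rho(w)<1/R}|w|\,\rho(w)^{\alpha+1}\le2\epsilon.
$$

For a word of length $k$ with $\mathbf v_w\ne0$, we have $|S_w[u]|\le\delta^k$ and $|\frac d{dt}S_w[u]|\le2\mu_k\delta^k\le2\kappa^2k\delta^k$. Uniformly in $t$ and $u$, it follows that

$$
\|(I-\Pi)x\|+\|(I-\Pi)\dot x\|=O(\epsilon),\qquad|y'[\varphi]|=O(\epsilon)\|\varphi\|_\infty\ \text{ if }\Pi\varphi=0. \tag{5.1}
$$

The projection with $W=V$ belongs to $\mathcal P_d$, and $\tilde x=V\hat x$ solves $\dot{\tilde x}=\Pi f(\tilde x,u)$. By Lemma 3.1, the vectors $x$, $\Pi x$, and $\tilde x$ stay in the ball of radius $2\delta$. On this ball, $D_xf+D_xf^T\preceq-I$, and the first two derivatives of $f$ in $x$ are bounded independently of $n$. By (5.1),

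$$
\tfrac d{dt}(\Pi x-\tilde x)=\Pi\big(f(\Pi x,u)-f(\tilde x,u)\big)+O(\epsilon).
$$

Dissipativity gives $\|\Pi x-\tilde x\|=O(\epsilon)$, and hence $\|x-\tilde x\|=O(\epsilon)$.

The residual $\varphi=(I-\Pi)f(\tilde x,u)=(I-\Pi)\dot x+O(\epsilon)$ is therefore $O(\epsilon)$, and $\Pi\varphi=0$. Finally,

$$
\tfrac d{dt}(x-\tilde x)=D_xf(x,u)(x-\tilde x)+\varphi+O(\epsilon^2).
$$

Dissipativity and (5.1) give $y-\hat y=y'[\varphi]+O(\epsilon^2)=O(\epsilon^2)$. ∎

Choosing $R=r^{(\alpha_-+1/2)/\alpha}$ completes the proof of Theorem 2.2.

## 6. Conclusions

For normalized stable polynomial systems and admissible reduced systems, we have determined the optimal worst-case convergence exponent up to a factor that tends to one with vanishing input amplitude. The exponent is proportional to $q+1$, where $q$ is the degree of the reduced system. At equal order, raising the degree therefore pays even beyond the degree of the original. At an equal number of stored coefficients, all degrees have the same leading exponent. Projection attains the bilinear rate and no more.

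These are asymptotic worst-case statements, and the systems that give the lower bound are bilinear. They do not predict the errors for a particular model such as the Chafee–Infante equation. The thresholds $\delta_0$ and $r_0$ supplied by the proofs are far from practical, and we have not tested the construction numerically. It remains to find the exact exponent at a fixed amplitude and to remove the bound on $\|A\|$ for parabolic problems. It would also be useful to compute systems of the form (3.6) directly from transfer function data.
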